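# $\mathcal{HC}$-Search: Optimal Hardness of Learning in Constant-Size Search Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\mathcal{HC}$-Search predictor uses a heuristic $\mathcal H$ to generate candidate outputs and a cost function $\mathcal C$ to choose among them. Doppa, Fern, and Tadepalli (2014) proved that fitting a training set exactly with linear $\mathcal H$ and $\mathcal C$ is NP-hard, even if every heuristic generates the correct output. We show that, under the same restriction and in search spaces of constant size, it is NP-hard to do substantially better than memorization. For every $\varepsilon>0$, it is NP-hard to distinguish training sets in which one linear function fits all $m$ examples from those in which, for every $S$, no heuristic and no piecewise-linear cost function defined by $S$ hyperplanes fit more than $(S+1)m^\varepsilon$ examples. Under randomized reductions this holds with two search steps and branching factor two, the smallest values for which the problem is hard. For these smallest spaces we also prove deterministic NP-hardness of reaching accuracy above $d^{-c}$, for every constant $c$, with $d$ polynomially bounded integer features.

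## 1. Introduction

A structured predictor maps an input, such as a sentence, to an output with many interdependent parts, such as a sequence of tags. The $\mathcal{HC}$-Search framework of Doppa et al. (2014) divides this task between two learned functions. A heuristic steers a time-bounded search through complete outputs, and a cost function selects one of the outputs encountered. The loss of the predictor splits accordingly into a generation loss and a selection loss.

The main theorem of Doppa et al. shows that learning remains hard when generation loss is absent. Even if all heuristics uncover a zero-loss output, it is NP-hard to decide whether some linear pair $(\mathcal H,\mathcal C)$ has zero loss. The reason is that the heuristic determines which incorrect outputs the cost function must reject.

That theorem leaves several ways in which learning might still be feasible. Its reduction encodes a whole NP-hard instance in the search space of one example, so the search length grows with the instance, whereas the framework is intended for shallow searches. With shallow searches, a learner might fit most of the examples, or at least a noticeable fraction. It might also benefit from nonlinear cost functions, such as the regression trees that Doppa et al. propose. We rule out these possibilities simultaneously in the worst case.

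### 1.1 Summary of Contributions

All of our hardness results concern training sets on which every heuristic has zero generation loss, and all hold under the promise that a linear predictor with zero loss exists. 1) With a constant time bound, it is NP-hard to fit more than $(S+1)m^\varepsilon$ of $m$ examples using a cost function defined by $S$ hyperplanes. 2) The same bound holds for two search steps unless $\mathrm{NP}=\mathrm{ZPP}$. 3) For two search steps and polynomially bounded features, it is NP-hard to reach any accuracy that is inverse polynomial in the dimension. 4) Simple algorithms show that the search size and these bounds are essentially the best possible.

Section 2 gives the setup and states the results. Section 3 derives them from a hardness theorem for disjunctions of two linear constraints. Sections 4 and 5 cover related work and open questions. The appendices prove the theorem on disjunctions.

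## 2. $\mathcal{HC}$-Search Learning Problem

We first fix the search model and the function classes, and then state our results.

### 2.1 Problem Setup

A *training example* is an explicitly given rooted acyclic graph whose nodes are candidate outputs. Each node has a feature vector $\Phi\in\mathbb Z^d$. One node, the *target*, has loss $0$, and the others have loss $1$. The *branching factor* $b$ is the largest number of children of a node.

Greedy search with time bound $\tau$ starts at the root and takes $\tau$ steps. Each step generates the children of the current node and moves to the child with the least $\mathcal H$-value. The prediction is the generated node, root included, with the least $\mathcal C$-value. Ties are resolved by a fixed order on the nodes, supplied with the example. In our constructions the target comes last in this order.

The pair $(\mathcal H,\mathcal C)$ *fits* an example if it predicts the target. We call a training set *generation-free* if every heuristic generates the target of every example. This is the restriction in the theorem of Doppa et al.

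### 2.2 Heuristic and Cost Functions

Our positive instances are fitted by a very simple predictor. A training set is *realizable* if, for some $w\in\{0,1\}^d$, the choice $\mathcal H=\mathcal C=w\cdot\Phi$ fits every example, however ties are resolved.

Our negative instances defeat a much larger class. The heuristic may be arbitrary, and may depend on the example and its target. A cost function $\mathcal C:\mathbb R^d\to\mathbb R$ has *size $S$* if there are affine functions $A_1,\dots,A_S$ such that $\mathcal C$ agrees with an affine function on each set where
$$(\operatorname{sign}A_1,\dots,\operatorname{sign}A_S)\in\{-,0,+\}^S$$
is constant.

Linear functions have size $0$. An ensemble of regression trees with $S$ internal nodes in total has size $S$, even with oblique splits and affine leaves. So does a network with one hidden layer of $S$ ReLU units.

### 2.3 Learning Complexity

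**Theorem 1.** *For every $\varepsilon>0$ there is a constant $\tau$ for which the following problem is NP-hard. Given a generation-free training set of $m$ examples, with branching factor $2$, time bound $\tau$ and dimension $d\le m^\varepsilon$, distinguish between these cases:*

- *(Yes) The training set is realizable.*
- *(No) For every $S\ge0$, every heuristic combined with every cost function of size $S$ fits at most $(S+1)m^\varepsilon$ examples.*

*For $\tau=2$, no polynomial-time algorithm distinguishes the two cases unless $\mathrm{NP}=\mathrm{ZPP}$.*

Taking $S=0$ already implies the theorem of Doppa et al. The features in Theorem 1 have polynomially many bits. The next result keeps their magnitudes polynomial, so that the realizing predictor has an inverse-polynomial margin. It also reaches $\tau=2$ by a deterministic reduction.

**Theorem 2.** *For every integer $c\ge1$ the following problem is NP-hard. Given a generation-free training set with $b=\tau=2$ and features bounded by a polynomial in $d$, distinguish between these cases:*

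- *(Yes) The training set is realizable.*
- *(No) Every heuristic combined with every cost function of size $d^c$ fits at most a $d^{-c}$ fraction of the examples.*

The following observations limit any further strengthening.

**Proposition 1.** *(a) Whether $t$ given examples can be fitted by a linear pair is decidable in time $b^{(\tau-1)t}$ times a polynomial. (b) Suppose that a training set is generation-free and that no target shares its feature vector with a non-target. Then any $t$ examples can be fitted by an efficiently computable cost function of size $2t$.*

*Proof.* For (a), enumerate the first $\tau-1$ moves on each example. These determine the generated nodes. Making the moves and selecting the targets are then linear conditions on the two weight vectors, which linear programming can check.

For (b), take a direction $(1,R,R^2,\dots)$ with $R$ large enough that distinct feature vectors have distinct projections. Enclose each chosen target in a thin slab orthogonal to this direction. Assign cost $0$ inside the slabs and $1$ elsewhere. $\square$

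By (a), linear consistency is in P when $b=1$ or $\tau=1$, so $b=\tau=2$ is minimal. Part (a) also shows that replacing $m^\varepsilon$ by $m^{o(1)}$ in Theorem 1 would give subexponential-time algorithms for NP. Part (b) is memorization, and the bound in Theorem 1 exceeds it by a factor of only $O(m^\varepsilon)$.

## 3. Reduction Approach

We reduce in stages. We first state a hardness theorem for a choice between two linear constraints, then encode that choice as a search decision, and finally extend the result from linear to piecewise-linear costs. Lists may contain repetitions, and fractions of a list count multiplicity. Instance sizes are assumed large in terms of all constants.

### 3.1 Clauses

A *Label Cover* instance consists of a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\psi$ satisfies $e=(u,v)$ if $\pi_e(\psi(u))=\psi(v)$. The *value* is the largest fraction of edges satisfied by a labeling.

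**Fact 1** (Dinur & Steurer, 2014, Corollary 1.4 of the arXiv version). *It is NP-hard to decide whether a Label Cover instance of size $n_0$, with $|\Sigma|\le n_0$, has value $1$ or value at most $(\log n_0)^{-4}$.*

A *clause* is a pair $(P^+,P^-)$ of vectors in $\mathbb Z^d$. A vector $w\in\mathbb R^d$ *passes* the clause if
$$|w\cdot P^+|<w_1\qquad\text{or}\qquad |w\cdot P^-|<w_1 .$$
It *solves* the clause if $w\in\{0,1\}^d$, $w_1=1$, and one of the numbers $w\cdot P^\pm$ is zero while the other is positive. Our main technical result is proved in Appendix B.

**Theorem 3.** *Fix an integer $c\ge1$. Given $n$ and a Label Cover instance with $|U|,|V|,|E|,|\Sigma|\le n$, one can construct in time $\mathrm{poly}(n)$ a list of clauses, in dimension $d\ge n$ and with entries bounded by $\mathrm{poly}(n)$, such that:*

1. *If the value is $1$, some $w$ solves every clause.*
2. *If the value is at most $\lceil\log_2n\rceil^{-3}$, every $w\in\mathbb R^d$ passes at most a $d^{-c}$ fraction of the clauses.*

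The theorem applies to the instances of Fact 1 for any $n$ between $n_0$ and a fixed power of $n_0$.

### 3.2 Search Space Construction

Given $k$ clauses $(P_i^+,P_i^-)$, we build one example. It has a root, a target, and nodes $\mathrm{sel}(i,\sigma)$ and $\mathrm{chk}(i,\sigma)$ for $1\le i\le k$ and $\sigma\in\{+,-\}$. Let $\mathbf e_1$ be the first unit vector.

| Node | Features | Children |
|---|---|---|
| root | $\mathbf e_1$ | $\mathrm{sel}(1,+)$ and $\mathrm{sel}(1,-)$ |
| $\mathrm{sel}(i,\sigma)$ | $\mathbf e_1+P_i^\sigma$ | $\mathrm{chk}(i,\sigma)$, and also the target if $i=k$ |
| $\mathrm{chk}(i,\sigma)$ | $\mathbf e_1-P_i^\sigma$ | $\mathrm{sel}(i+1,+)$ and $\mathrm{sel}(i+1,-)$ if $i<k$ |
| target | $0$ | none |

The branching factor is $2$, and we set $\tau=2k$. For $k=1$ the example has six nodes.

**Lemma 1.** *Every heuristic generates the target. If $w$ solves all $k$ clauses, then $\mathcal H=\mathcal C=w\cdot\Phi$ fits the example, however ties are resolved. If the cost $w\cdot\Phi$ fits the example together with some heuristic, then $w$ passes all $k$ clauses.*

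*Proof.* Every trajectory expands a node $\mathrm{sel}(k,\sigma)$ at step $2k$, which generates the target.

Suppose that $w$ solves the clauses. At stage $i$, the selection node with $w\cdot P_i^\sigma=0$ has value $1$ and its sibling has value at least $2$. Search moves to the former, whose check node has value $1$. So every generated node has value at least $1$, except for the target, which has value $0$.

Conversely, suppose that the target is predicted. For each $i$ there is a sign $\sigma$ for which both $\mathrm{sel}(i,\sigma)$ and $\mathrm{chk}(i,\sigma)$ were generated. Both have positive cost, since the target loses ties. Hence $|w\cdot P_i^\sigma|<w_1$. $\square$

The converse applies equally to beam search and best-first search. Also, adding one vector to all the features of an example does not change how an affine function ranks its nodes. Such translations therefore preserve Lemma 1, and we use them to handle nonlinear costs.

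### 3.3 Hardness with Two Search Steps

*Proof of Theorem 2.* Apply Theorem 3 with exponent $c+1$ and turn each clause into an example with $k=1$. Let $\Gamma$ be the largest $\ell_1$-norm of a feature vector. Lemma 5 in Appendix A gives a polynomial-size list $\mathcal R\subset\mathbb Z^d$, with polynomially bounded entries, such that
$$\Pr_{r\in\mathcal R}\big[\,|\mathbf v\cdot r-\theta|\le1\,\big]\le d^{-2c-1}$$
for every unit vector $\mathbf v$ and every $\theta\in\mathbb R$. For each $r\in\mathcal R$, include a copy of all the examples translated by $\Gamma r$. Lemma 1 gives the Yes case.

In the No case, consider a cost function of size $d^c$. Each nonconstant $A_i$ can be scaled to the form $\mathbf v\cdot\Phi-\Gamma\theta$ with $\|\mathbf v\|_2=1$. Its sign is constant on copy $r$ unless $|\mathbf v\cdot r-\theta|\le1$. So on all but a $d^{-c-1}$ fraction of the copies, the cost is affine throughout the copy. It fits at most a $d^{-c-1}$ fraction of each such copy. The total fraction fitted is at most $2d^{-c-1}\le d^{-c}$. $\square$

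### 3.4 Amplification for Linear Cost Functions

To bound the number of fitted examples by a small power of $m$, we use somewhere condensers.

**Fact 2** (Barak, Kindler, Shaltiel, Sudakov, & Wigderson, 2010; Zuckerman, 2007). *For all $\delta,\beta\in(0,1)$ there are constants $k$ and $\gamma>0$ with the following property. For every large $\nu$ there are $\mu\ge\gamma\nu$ and uniformly polynomial-time maps $F_1,\dots,F_k:\{0,1\}^\nu\to\{0,1\}^\mu$ such that, whenever $X$ has min-entropy at least $\delta\nu$, the tuple $(F_1(X),\dots,F_k(X))$ is within statistical distance $2^{-\gamma\nu}$ of a mixture of distributions, each having a coordinate of min-entropy at least $(1-\beta)\mu$.*

**Lemma 2.** *For every $\delta\in(0,1)$ there is a polynomial-time reduction from the problem of Fact 1 to generation-free training sets with $b=2$, constant $\tau$ and $d=O(m^{2\delta})$. Instances of value $1$ become realizable. For instances of small value, every linear cost, with any heuristic, fits at most $m^\delta$ examples. A randomized reduction achieves $\tau=2$, and errs only on instances of small value, with probability $o(1)$.*

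*Proof.* Choose $\alpha\ge1$ such that Theorem 3 with $c=1$ produces $M\le n^\alpha$ clauses in dimension $d\le n^\alpha$. Apply Fact 2 with $\beta=1/(2\alpha)$ and $\nu=\lceil(\alpha/\gamma)\log_2n_0\rceil$, and put $m=2^\nu$. For every $G\subseteq\{0,1\}^\mu$,
$$|G|\le\tfrac12\,2^{(1-\beta)\mu}\quad\Longrightarrow\quad\#\{x:F_1(x),\dots,F_k(x)\in G\}<m^\delta. \tag{1}$$
Otherwise, taking $X$ uniform on these strings would give $1\le\frac12+2^{-\gamma\nu}$.

Let $G$ consist of all images of some $\lceil m^\delta\rceil$ strings. The conclusion of (1) fails for this set, so $2km^\delta>\frac12 2^{\mu/2}$. Thus $2^\mu=O(m^{2\delta})$.

Now apply Theorem 3 with $c=1$ and $n=\lfloor2^{\mu/\alpha}\rfloor$. Then $n_0\le n\le n_0^{O(1)}$ and $M,d\le2^\mu$. Assign the clauses cyclically to the strings in $\{0,1\}^\mu$, so that each is used at most $2\cdot2^\mu/M$ times. For each $x\in\{0,1\}^\nu$, build one example from the clauses assigned to $F_1(x),\dots,F_k(x)$.

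Lemma 1 gives realizability when the value is $1$. When the value is small, fix $w$ and let $G$ be the set of strings whose clauses it passes. Then
$$|G|\le 2\cdot2^\mu/n\le4\cdot2^{(1-2\beta)\mu}\le\tfrac12\,2^{(1-\beta)\mu}.$$
By (1) and Lemma 1, fewer than $m^\delta$ examples are fitted.

For the randomized reduction, apply Theorem 3 with $n=n_0$ and $c\ge2/\delta$, obtaining $M=d^{O(1)}$ clauses. Sample $m=d^c$ of them independently and use $k=1$. The set of clauses passed by $w$ is determined by which of $4M$ linear forms are positive. By Sauer's lemma there are at most $(4M+1)^d$ such sets. When the value is small, each has density at most $1/m$. It therefore receives $d^2$ or more samples with probability at most
$$\binom m{d^2}m^{-d^2}\le\frac1{(d^2)!}.$$
The union bound is $o(1)$, and $d^2\le m^\delta$. $\square$

### 3.5 Piecewise-Linear Cost Functions

We place the examples along the moment curve, which a hyperplane crosses at most $d$ times.

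**Lemma 3.** *Suppose that every linear cost, with any heuristic, fits at most $t\ge1$ of $m$ examples. The examples can be translated in polynomial time so that, for every $S$, every cost of size $S$, with any heuristic, fits at most $(3dS+1)t$ of them.*

*Proof.* Let the integer $B\ge1$ bound the $\ell_1$-norms of the features, and let $\Gamma=2(d+1)(m+1)^dB$. Translate example $i$ by $\Gamma(i,i^2,\dots,i^d)$.

Scale a nonconstant affine function to the form $A(\Phi)=\mathbf v\cdot\Phi-\Gamma\theta$ with $\|\mathbf v\|_\infty=1$. Put $p(x)=\sum_{l=1}^dv_lx^l-\theta$. On the nodes of example $i$, the value of $A$ is within $B$ of $\Gamma p(i)$. Call $i$ *close* if $|p(i)|\le B/\Gamma$.

At most $d$ indices are close. Otherwise, Lagrange interpolation at $d+1$ of them would bound every coefficient of $p$ by $(d+1)(m+1)^dB/\Gamma=1/2$, contradicting $\|\mathbf v\|_\infty=1$.

Cut the sequence $1,\dots,m$ on both sides of each close index, and between any other consecutive indices at which $p$ changes sign. This makes at most $3d$ cuts. Each resulting interval is a singleton, or $A$ has one sign on all nodes of all its examples.

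Making these cuts for $A_1,\dots,A_S$ leaves at most $3dS+1$ intervals. On each interval that is not a singleton, the cost agrees with one affine function. Every interval therefore contains at most $t$ fitted examples. $\square$

*Proof of Theorem 1.* Assume $\varepsilon<1$. Apply Lemma 2 with $\delta=\varepsilon/4$, followed by Lemma 3. Translation preserves realizability, and
$$(3dS+1)m^\delta\le(S+1)\cdot O(m^{3\delta})\le(S+1)m^\varepsilon .$$
For $\tau=2$, a polynomial-time distinguisher combined with the randomized reduction gives $\mathrm{NP}\subseteq\mathrm{coRP}$, and hence $\mathrm{NP}=\mathrm{ZPP}$. $\square$

The argument extends to ReLU networks with $L$ hidden layers of $S$ units each. On an interval where the earlier layers have a constant activation pattern, the inputs to the next layer are affine, so we can cut again. At most $(3dS+1)^L$ intervals result. For fixed $L$ and small enough $\delta$, the bound becomes $(S+1)^Lm^\varepsilon$.

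## 4. Comparison to Related Work

The closest result is the theorem of Doppa et al. (2014). Our search space keeps their idea of letting the heuristic choose which inequalities the cost function must satisfy. Xu, Fern, and Yoon (2009) identify tractable and intractable cases of exact consistency for linear beam search. There the difficulty lies in reaching a target, which is automatic in our instances.

Large approximation gaps are known for systems of linear equations (Amaldi & Kann, 1995). Feige and Reichman (2006) obtain a factor of $m^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Guruswami and Raghavendra (2009) and Feldman, Gopalan, Khot, and Ponnuswami (2009) prove optimal constant gaps for halfspaces with noise. These problems are easy when all constraints can be satisfied, so their gaps do not concern realizable data. From this line of work, which also includes Arora, Babai, Stern, and Sweedyk (1997), we take the linear encoding of Label Cover, the random combination of equations, and the replacement of an equation by two inequalities.

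For realizable data, Khot and Saket (2011) and Ghoshal and Saket (2019) rule out a constant advantage in learning intersections of two halfspaces and two-term DNF formulas, respectively, by functions of constantly many halfspaces. Saket (2022) proves constant gaps for learning halfspaces from label proportions.

Our proof uses several other known ideas. Signed combinations of labels appear in the work of Dinur, Kindler, Raz, and Safra (2003). Zuckerman (2007) used condensers and dispersers to derandomize gap amplification. Counting linear pieces along a curve is familiar from lower bounds for neural networks (Telgarsky, 2016).

The polynomial in our composition step is the sort function of Ambainis (2006). O'Donnell, Sun, Tan, Wright, and Zhao (2014) iterate it to separate certificate size from degree and Fourier sparsity, following the powering method of Nisan and Wigderson (1995). Our contribution in that step is Lemma 7, which establishes a gain of this kind against arbitrary signed linear functionals.

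## 5. Summary and Future Work

We showed that realizable $\mathcal{HC}$-Search instances with constant-size search spaces are NP-hard to fit substantially better than by memorization. This holds even when generation loss is always zero, the heuristic is unrestricted, and the cost function is piecewise linear.

Three questions remain. First, Theorem 1 uses randomness when $\tau=2$, and it would be interesting to remove it. Second, our bounds concern piecewise-linear costs with deterministic tie-breaking. They do not extend to all predictors, since for $\tau=2$ a random choice among the five generated outputs succeeds with probability $1/5$. The best accuracy that unrestricted efficient learners can reach is open. Third, our search spaces, like that of Doppa et al., are designed for the reduction. We do not know whether similar bounds hold for flipbit or limited discrepancy spaces.

## Appendix A. Pseudorandom Lists

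### A.1 Expander Walks

For every number of vertices and every $\lambda\in(0,1/2]$, one can efficiently construct a regular multigraph of degree $\lambda^{-O(1)}$ whose nontrivial normalized eigenvalues are at most $\lambda$ in absolute value. It suffices to take a power of an explicit constant-degree expander (Hoory, Linial, & Wigderson, 2006; Dinur, 2007). We use the following standard consequence.

**Lemma 4.** *Given a finite list $\Omega$, $\lambda\in(0,1/2]$ and $\rho\ge1$, one can efficiently list at most $|\Omega|\lambda^{-O(\rho)}$ tuples $(\omega_1,\dots,\omega_\rho)\in\Omega^\rho$ such that every $\varphi:\Omega\to[0,1]$ with mean $\bar\varphi$ satisfies*
$$\mathbb E\prod_{i=1}^\rho\varphi(\omega_i)\le(\bar\varphi+\lambda)^\rho .$$

*Proof.* List all walks with $\rho$ vertices in the graph above. Its transition matrix $A$ differs from the averaging operator by an operator of norm at most $\lambda$. With $D=\operatorname{diag}(\sqrt\varphi)$, this gives $\|DAD\|\le\bar\varphi+\lambda$. In the uniform inner product, the expectation equals $\langle\sqrt\varphi,(DAD)^{\rho-1}\sqrt\varphi\rangle$, which is at most $\bar\varphi(\bar\varphi+\lambda)^{\rho-1}$. $\square$

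### A.2 Integer Vectors that Avoid Slabs

**Lemma 5.** *Given $N$ and $T\ge2$, one can construct in time $\mathrm{poly}(N,T)$ a list $\mathcal R\subset\mathbb Z^N$, with entries bounded by $T^{O(1)}$, such that*
$$\Pr_{r\in\mathcal R}\big[\,|\mathbf v\cdot r-\theta|\le1\,\big]\le1/T$$
*for every $\mathbf v\in\mathbb R^N$ with $\|\mathbf v\|_2\ge1$ and every $\theta\in\mathbb R$.*

*Proof.* Let $\Omega\subset\{\pm1\}^N$ be a polynomial-size list of four-wise independent uniform signs (Alon, Babai, & Itai, 1986). Apply Lemma 4 with $\lambda=1/32$ and the least $\rho$ such that $(31/32)^\rho\le1/T$. For each listed tuple and each $x\in\{0,1\}^\rho$, include
$$r=\sum_{i=1}^\rho x_i\,20^i\,\omega_i .$$

Fix $\mathbf v$ and $\theta$. For uniform $\omega\in\Omega$, the variable $Z=(\omega\cdot\mathbf v)^2/\|\mathbf v\|_2^2$ has $\mathbb EZ=1$ and $\mathbb EZ^2\le3$. Call $\omega$ *typical* if $1/4\le Z\le16$. By the Paley–Zygmund and Markov inequalities, this has probability at least $3/16-1/16=1/8$.

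Fix a tuple and the bits $x_i$ at its atypical positions. Consider two settings of the remaining bits, and let $i$ be the last position where they differ. The corresponding values of $\mathbf v\cdot r$ differ by at least
$$20^i\left(\tfrac12-\tfrac4{19}\right)\|\mathbf v\|_2>2 .$$
So at most one setting has $|\mathbf v\cdot r-\theta|\le1$. The required probability is thus at most $\mathbb E\prod_i\varphi(\omega_i)$, where $\varphi$ is $1/2$ on typical vectors and $1$ elsewhere. Since $\bar\varphi\le15/16$, Lemma 4 bounds this by $(31/32)^\rho$. $\square$

## Appendix B. Hardness Proof for Clauses

We prove Theorem 3, beginning with an outline. The coordinates of $w$ are indexed by monomials, so $w$ defines a linear functional $W$ on polynomials. A satisfying labeling gives the functional that evaluates polynomials at a Boolean point. We construct polynomials $f$ that equal $\pm1$ at this point. The two sides of a clause assert that multiplication by $f$ acts on $W$ as multiplication by $+1$ or by $-1$.

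When the Label Cover value is small, we show that $h\mapsto W[fh]$ is rarely close to any fixed functional, so both assertions usually fail. A base construction gives an exceptional probability of about $1/n$. Each round of composition then raises this probability to the fourth power while only tripling the degree. After $j$ rounds the probability is about $n^{-4^j}$ and the dimension is $n^{O(3^j)}$. The constant $j$ is chosen at the end.

### B.1 Variables and Tests

Put $\ell=\lceil\log_2n\rceil$, and let $q$ be a power of two with $\ell^6\le q<2\ell^6$. Identify the labels with distinct polynomials over $\mathbb F_q$ of degree less than $\ell$. We write $a(t)$ for the value of label $a$ at $t\in\mathbb F_q$.

A *probe* is a pair $(e,t)\in E\times\mathbb F_q$. Apply Lemma 4 to the probes, with
$$\lambda=1/\ell,\qquad \rho=\lceil2(\ell+1)/\log_2\ell\rceil .$$
Call the listed tuples *walks*. For a walk $\omega=((e_1,t_1),\dots,(e_\rho,t_\rho))$, let $u_i$ be the endpoint of $e_i$ in $U$. Put $Q=q^\rho$, so that $Q\ge n$.

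There is a variable $X_{u,a}$ for each vertex $u\in U\cup V$ and label $a$, and a variable $Y_{\omega,J}$ for each walk $\omega$ and $J\in\mathbb F_q^\rho$. Since $\ell^\rho=n^{O(1)}$, there are fewer than $n^{\alpha_0}$ variables, for an absolute integer constant $\alpha_0$ that does not depend on $j$.

A labeling $\psi$ that satisfies all edges defines an *honest point*. At this point $X_{u,a}$ is the indicator of $\psi(u)=a$, and $Y_{\omega,J}$ is the indicator that $J_i=\psi(u_i)(t_i)$ for all $i$.

**Definition.** A *test of degree $\Delta$* is a triple $(\mathcal F,\mathcal M,\mathcal Z)$ of lists of real polynomials in these variables, of degrees at most $\Delta$, $2\Delta$ and $3\Delta$ respectively. At every honest point we require $f=\pm1$ for $f\in\mathcal F$, $|h|\le1$ for $h\in\mathcal M$, and $z=0$ for $z\in\mathcal Z$.

For $\kappa\ge1$, a linear functional $W$ on polynomials is *$\kappa$-admissible* if $|W[1]|\ge\kappa$ and $|W[z]|\le1$ for all $z\in\mathcal Z$.

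The test is *$(s,\eta,\kappa)$-sound* if each $\kappa$-admissible $W$ has an *exceptional set* $\mathcal B$, containing at most an $s$ fraction of the entries of $\mathcal F$, such that for every $\theta:\mathcal M\to\mathbb R$,
$$\Pr_{f\in\mathcal F}\Big[f\notin\mathcal B\ \text{ and }\ |W[fh]-\theta(h)|\le1\text{ for all }h\in\mathcal M\Big]\le\eta. \tag{2}$$

No positivity is assumed of $W$. The set $\mathcal B$ depends on $W$ but not on $\theta$.

### B.2 Base Test

**Lemma 6.** *For fixed $j$, a test $\mathcal T_0$ of degree $1$ can be constructed in polynomial time. If the Label Cover value is at most $\ell^{-3}$, it is $(s_0,\eta_0,\kappa_0)$-sound with*
$$s_0=\frac1{2n},\qquad\eta_0=2n^{-4^j-1},\qquad\kappa_0=6Qn^2 .$$

*Proof.* Put $K=(4^j+1)\ell$, which is at most $\ell^2$ for large $n$.

We first build a list of functions $g:\mathbb F_q^\rho\to\{\pm1\}$ by the powering construction of Alon, Goldreich, Håstad, and Peralta (1992). Number the elements $J$ by $\iota(J)\in\{1,\dots,Q\}$. Let $\mathbb K$ be the smallest field of characteristic two with at least $4^KQ$ elements. Its size is polynomial in $n$. For $\xi,\zeta\in\mathbb K$, set
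$$g(J)=(-1)^{\langle\xi^{\iota(J)},\,\zeta\rangle},$$
where the inner product is taken in a basis over $\mathbb F_2$.

For $K$ distinct elements $J$, the powers $\xi^{\iota(J)}$ are linearly dependent over $\mathbb F_2$ only if $\xi$ is a root of one of fewer than $2^K$ nonzero polynomials of degree at most $Q$. This has probability at most $2^{-K}$. Otherwise the $K$ signs are uniform over the choice of $\zeta$. Hence
$$\Pr_g[g\text{ takes prescribed values at }K\text{ distinct points}]\le2^{1-K}\le\eta_0. \tag{3}$$

The list $\mathcal F$ consists of $f_{\omega,g}=\sum_Jg(J)Y_{\omega,J}$ for all $\omega$ and $g$. The list $\mathcal M$ consists of all products $X_{u,a}Y_{\omega,J}$. The list $\mathcal Z$ consists of all polynomials of the following forms:

- (Z1) $\sum_{a'}X_{v,a'}-1$, for $v\in V$;
- (Z2) $X_{v,a'}-\sum_{a:\pi_e(a)=a'}X_{u,a}$, for an edge $e=(u,v)$ and a label $a'$;
- (Z3) $X_{u_i,a}-\sum_{J:J_i=a(t_i)}X_{u_i,a}Y_{\omega,J}$, for a walk $\omega$, a position $i$ and a label $a$;
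- (Z4) $(f_{\omega,g}-g(J))\,X_{u,a}Y_{\omega,J}$, for all $\omega,g,J,u,a$.

These vanish at honest points, so we have a test of degree $1$. For soundness, fix a $\kappa_0$-admissible $W$. For $u\in U$, put
$$L_u=\{a:|W[X_{u,a}]|\ge4Q\}.$$

*Most lists $L_u$ are long.* By (Z1), each $v\in V$ has a label $a_v$ with $|W[X_{v,a_v}]|\ge(\kappa_0-1)/n\ge5Qn$. By (Z2), each edge $e=(u,v)$ then has a label $a$ with $\pi_e(a)=a_v$ and $|W[X_{u,a}]|\ge(5Qn-1)/n\ge4Q$. This label belongs to $L_u$.

Label each $v$ by $a_v$, and each non-isolated $u$ by a uniform element of $L_u$. An edge with $|L_u|<K$ is satisfied with probability at least $1/K$. Such edges therefore form at most a $K\ell^{-3}\le1/\ell$ fraction of $E$.

*Most walks contain a rich probe.* Call $(e,t)$, with $e=(u,v)$, *rich* if the labels in $L_u$ take at least $K$ distinct values at $t$. Among $K$ fixed labels, some two agree at no more than $K^2\ell\le\ell^5$ points $t$ in total. So at most a $2/\ell$ fraction of the probes are not rich. By Lemma 4, the fraction of walks without a rich probe is at most
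$$(3/\ell)^\rho\le\ell^{-\rho/2}\le2^{-\ell-1}\le s_0 .$$
Let $\mathcal B$ consist of the entries $f_{\omega,g}$ belonging to these walks.

*A rich probe determines $K$ signs.* Fix $\theta$ and a walk whose $i$th probe is rich. Choose $K$ labels $a\in L_{u_i}$ with distinct values $a(t_i)$. For each of them, (Z3) gives a $J$ with $J_i=a(t_i)$ such that $h_J=X_{u_i,a}Y_{\omega,J}$ satisfies
$$|W[h_J]|\ge(4Q-1)/Q\ge3 .$$
These $K$ elements $J$ are distinct and do not depend on $g$.

If $|W[f_{\omega,g}h_J]-\theta(h_J)|\le1$, then (Z4) gives $|g(J)W[h_J]-\theta(h_J)|\le2$. The two numbers $\pm W[h_J]$ are at least $6$ apart, so at most one value of $g(J)$ is possible. Now (3) implies (2). $\square$

### B.3 Composition

Let $\mathcal T=(\mathcal F_1,\mathcal M_1,\mathcal Z_1)$ and $\mathcal T'=(\mathcal F_2,\mathcal M_2,\mathcal Z_2)$ be tests of degrees $\Delta_1$ and $\Delta_2$. For $f,f'\in\mathcal F_1$ and a sign $\sigma$, write $D_\sigma=(f+\sigma f')/2$. Put $\mathcal M_1'=\mathcal M_1\cup\mathcal F_1$. Define $\mathcal T\star\mathcal T'$ by the lists
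$$\begin{aligned}
\mathcal F&=\big(D_+f_++D_-f_-\ :\ f,f'\in\mathcal F_1,\ \ f_+,f_-\in\mathcal F_2\big),\\
\mathcal M&=\big(h_1h_2\ :\ h_1\in\mathcal M_1',\ h_2\in\mathcal M_2\big),\\
\mathcal Z&=\mathcal Z_1\cup\big(f^2-1:f\in\mathcal F_1\big)\cup\big(D_\sigma hz:f,f'\in\mathcal F_1,\ \sigma=\pm,\ h\in\mathcal M_1',\ z\in\mathcal Z_2\big).
\end{aligned}$$
At an honest point, one of $D_+,D_-$ is zero and the other is $\pm1$. It follows that $\mathcal T\star\mathcal T'$ is a test of degree $\Delta_1+\Delta_2$. The next proof shows that, for a sound $\mathcal T$, an admissible functional usually keeps both $D_+$ and $D_-$ active. This is the source of the gain.

**Lemma 7.** *Suppose that $\mathcal T$ is $(s_1,\eta_1,\kappa_1)$-sound, that $\mathcal T'$ is $(s_2,\eta_2,\kappa_2)$-sound, and that $4\eta_1\le s_1^2$. Then $\mathcal T\star\mathcal T'$ is*
$$\big(s_2^2+2s_1^2s_2,\ \ 2\eta_2,\ \ 3\kappa_1\kappa_2\big)\text{-sound.}$$

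*Proof.* Fix a $3\kappa_1\kappa_2$-admissible $W$. Call $\sigma$ *live* for $(f,f')$ if $|W[D_\sigma h]|\ge\kappa_2$ for some $h\in\mathcal M_1'$.

*At least one sign is always live.* We have $D_+f+D_-f=f^2$ and
$$|W[f^2]|\ge3\kappa_1\kappa_2-1\ge2\kappa_2 .$$
So $h=f$ is a witness for one of the two signs.

*Usually both signs are live.* The functional $W'=W/(2\kappa_2)$ is $\kappa_1$-admissible for $\mathcal T$. Let $\mathcal B'$ be its exceptional set. If $\sigma$ is not live, then
$$|W'[fh]+\sigma W'[f'h]|<1\qquad\text{for all }h\in\mathcal M_1 .$$
For fixed $\sigma$ and $f'$, (2) shows that this happens together with $f\notin\mathcal B'$ with probability at most $\eta_1$. The same holds with $f$ and $f'$ exchanged. Both lie in $\mathcal B'$ with probability at most $s_1^2$. So the probability that only one sign is live is at most $s_1^2+4\eta_1\le2s_1^2$.

*The exceptional set.* For each $(f,f')$ and each live $\sigma$, fix a witness $h_\sigma$ and define
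$$W_\sigma[p]=W[D_\sigma h_\sigma p].$$
By liveness and the last part of $\mathcal Z$, this functional is $\kappa_2$-admissible for $\mathcal T'$. Let $\mathcal B_\sigma$ be its exceptional set, which depends only on $f,f'$ and $\sigma$.

Put $(f,f',f_+,f_-)$ in $\mathcal B$ if $f_\sigma\in\mathcal B_\sigma$ for every live $\sigma$. Given $(f,f')$, this has probability at most $s_2^2$ when both signs are live, and at most $s_2$ otherwise. Hence $\mathcal B$ has density at most $s_2^2+2s_1^2s_2$.

*Verification of (2).* Fix $\theta$. An entry $F=D_+f_++D_-f_-$ outside $\mathcal B$ has a live sign $\sigma$ with $f_\sigma\notin\mathcal B_\sigma$. Fix $\sigma$, and condition on $f,f'$ and $f_{-\sigma}$, with $\sigma$ live. For $h\in\mathcal M_2$,
$$W[Fh_\sigma h]=W_\sigma[f_\sigma h]+W[D_{-\sigma}f_{-\sigma}h_\sigma h].$$
The last term does not depend on $f_\sigma$. The event in (2) therefore puts each $W_\sigma[f_\sigma h]$ within $1$ of a number fixed by the conditioning. By the soundness of $\mathcal T'$, this occurs together with $f_\sigma\notin\mathcal B_\sigma$ with probability at most $\eta_2$. Summing over the two signs gives $2\eta_2$. $\square$

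For $0\le i<j$, define
$$\mathcal T_{i+1}=\mathcal T_i\star(\mathcal T_i\star\mathcal T_i).$$
Then $\mathcal T_i$ has degree $3^i$. Suppose that the Label Cover value is at most $\ell^{-3}$. We claim that $\mathcal T_i$ is $(s_i,\eta_i,\kappa_i)$-sound for $i\le j$, where
$$s_i=\tfrac12n^{-4^i},\qquad\eta_i=4^i\eta_0,\qquad\kappa_{i+1}=9\kappa_i^3 .$$

Lemma 6 is the base case. For $i<j$ and large $n$ we have $4\eta_i\le s_i^2$. One application of Lemma 7 shows that $\mathcal T_i\star\mathcal T_i$ is $(2s_i^2,2\eta_i,3\kappa_i^2)$-sound, since $s_i\le1/2$. A second application gives the parameters $4\eta_i$ and $9\kappa_i^3$, and exceptional density at most
$$(2s_i^2)^2+2s_i^2\cdot2s_i^2=8s_i^4=s_{i+1}.$$
This proves the claim. In particular, for large $n$,
$$s_j+2\eta_j\le n^{-4^j}. \tag{4}$$

Since $j$ is constant, $\mathcal T_j$ is computable in polynomial time. Its coefficients and $\kappa_j$ are polynomially bounded, and all denominators divide a constant power of two.

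### B.4 From Tests to Clauses

*Proof of Theorem 3.* Choose $j$ so that $4^j-1\ge c\,\alpha_0\,3^{j+1}$, and write $\mathcal T_j=(\mathcal F,\mathcal M,\mathcal Z)$. Index the coordinates by the monomials of degree at most $3^{j+1}$, with the constant monomial first. Then
$$n\le d\le n^{\alpha_03^{j+1}} .$$

Put $N=|\mathcal Z|+|\mathcal M|$. For $f\in\mathcal F$ and a sign $\sigma$, let $p^\sigma_1,\dots,p^\sigma_N$ list the members of $\mathcal Z$ and the polynomials $(1-\sigma f)h$ for $h\in\mathcal M$. Take $\mathcal R\subset\mathbb Z^N$ from Lemma 5 with $T=n^{4^j}$, and put $\Theta=1+\max_{r\in\mathcal R}\|r\|_1$. For each $(f,r)\in\mathcal F\times\mathcal R$, define
$$R^\sigma=\sum_{i=1}^Nr_i\,p_i^\sigma+\Theta\,(1-\sigma f).$$
Let $\Lambda\ge\kappa_j$ be a polynomially bounded integer divisible by all the denominators. The clause for $(f,r)$ consists of the coefficient vectors $P^\pm$ of $\Lambda R^\pm$. The number of clauses and their entries are polynomially bounded.

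Suppose that the value is $1$, and let $w$ list the values of the monomials at an honest point. Then $w\in\{0,1\}^d$ and $w_1=1$. If $f=\sigma$ at this point, then $R^\sigma=0$, while $R^{-\sigma}\ge2(\Theta-\|r\|_1)>0$. So $w$ solves every clause.

Suppose now that the value is at most $\ell^{-3}$, and fix $w\in\mathbb R^d$. If $w_1\le0$, it passes no clause. Otherwise scale it so that $w_1=\Lambda$. Let $W$ be the corresponding functional, extended by zero to monomials of higher degree. Then $w$ passes the clause $(f,r)$ exactly when $|W[R^\sigma]|<1$ for some $\sigma$.

Call $f$ *settled* if, for some $\sigma$, we have $|W[p_i^\sigma]|\le1$ for all $i$. In that case $W$ is $\kappa_j$-admissible and
$$|W[fh]-\sigma W[h]|\le1\qquad\text{for all }h\in\mathcal M .$$
Apply (2) with $\theta(h)=W[h]$ and with $\theta(h)=-W[h]$. By (4), at most an $n^{-4^j}$ fraction of $\mathcal F$ is settled.

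If $f$ is not settled, then for each $\sigma$ the vector $(W[p_i^\sigma])_{i\le N}$ has Euclidean norm greater than $1$. Neither this vector nor $\Theta\,W[1-\sigma f]$ depends on $r$. Lemma 5 therefore gives $\Pr_r[\,|W[R^\sigma]|\le1\,]\le n^{-4^j}$ for each sign.

The fraction of clauses passed by $w$ is thus at most
$$3n^{-4^j}\le n^{1-4^j}\le n^{-c\,\alpha_03^{j+1}}\le d^{-c}.\qquad\square$$
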